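# Inner-Product Gromov–Wasserstein Schrödinger Bridges Between Arbitrary Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrivastava et al. define a Schrödinger bridge in inner-product Gromov–Wasserstein (IGW) geometry by adding a Fisher information term to the IGW kinetic action. They solve the problem for centered Gaussians and leave its path-space formulation open. We treat all endpoints with finite entropy and finite second moment, in every dimension. A bridge always exists. In a moving linear frame, every bridge is a classical Schrödinger bridge for a linear diffusion whose coefficients solve an explicit matrix ODE. We obtain exact path-space and static formulas for the cost. We then show that the IGW bridge answers Schrödinger's original question for a cloud of particles whose Gram matrix diffuses. Up to endpoint entropies, the IGW action is the large deviation rate of this cloud, and the conditioned cloud concentrates exponentially on IGW bridges.

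**Keywords:** Gromov–Wasserstein geometry, entropic optimal transport, large deviations

## 1. Introduction

Schrödinger asked how a large cloud of Brownian particles most likely travelled between two observed distributions. The answer has three equivalent descriptions (Föllmer, 1988; Léonard, 2014; Chen et al., 2016). It minimizes a kinetic action perturbed by Fisher information, it minimizes relative entropy on path space, and its endpoint coupling solves an entropic transport problem.

The inner-product Gromov–Wasserstein (IGW) distance compares distributions through their pairwise inner products. Zhang et al. (2025) identified its Riemannian structure. Shrivastava et al. (2026) used this structure to transfer the first description to IGW geometry, and solved the resulting problem, IGW-SB, for centered Gaussians. They also found that the other two descriptions do not transfer directly. The value differs from static entropic IGW, and the Girsanov cost of the natural reference diffusion misses a term of the metric. This leaves open whether IGW-SB describes any random system. For general endpoints, to our knowledge, even existence of a minimizer was unknown.

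We answer both questions. The idea is to treat the second-moment matrix as a separate variable. In a cloud of $N$ particles it carries its own noise, of size $N^{-1/2}$. This noise disappears from the mean-field equation but contributes to the cost of rare events. Our contributions are as follows.

1. We prove that IGW-SB has a minimizer for all endpoints of finite entropy, and give exact path-space and static formulations.
2. We show that every minimizer is a classical Schrödinger bridge in a moving linear frame. Its reference process is determined by $d(d+1)$ numbers.
3. We derive a closed ODE for the second moments of every bridge. The equation does not depend on the endpoints.
4. We derive IGW-SB from the large deviations of a reversible diffusion on Gram matrices.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 solves the variational problem, Section 5 treats the particle system, and Section 6 concludes. The proofs are in Appendices A–C.

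## 2. Related Work

**Gromov–Wasserstein geometry.** The GW distance is due to Mémoli (2011). Optimal couplings for static IGW and its entropic version solve transport problems with bilinear cost (Vayer, 2020; Rioux et al., 2024). Karumanchi et al. (2026) reduce the IGW gradient flow of Gaussian relative entropy to a matrix ODE and a linear SDE. We obtain a reduction of this kind for the two-endpoint problem.

**Schrödinger bridges and moment constraints.** Bunne et al. (2023) solve the classical Gaussian problem. The abstract theory of Monsaingeon et al. (2023) assumes an evolution variational inequality, which we do not use. The separation of moments from shape in a moving frame comes from Burger et al. (2023), who build on Carlen and Gangbo (2003). They identify loss of second moments in weak limits as the obstacle to existence for covariance-constrained transport. We overcome it in our setting by extending the Gaussian comparison of Shrivastava et al. (2026) from one-time marginals to two-time laws.

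**Large deviations.** Dawson and Gärtner (1987) and Adams et al. (2013) connect particle fluctuations with Wasserstein geometry. Backhoff et al. (2020) study bridges of particles that interact through their drift. Our particles are also coupled through their noise and through exact quadratic constraints. We adapt the weak convergence method of Budhiraja et al. (2012). The Frobenius geometry of fixed-rank Gram matrices is studied by Vandereycken et al. (2009), and its Langevin dynamics by Yu et al. (2023). Kim and Ramanan (2023) prove static large deviations for random orthonormal frames.

## 3. Setup and Preliminaries

**Notation.** We fix $\varepsilon>0$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\gamma=\mathcal N(0,I)$. For $\rho\in\mathcal P_2(\mathbb R^k)$, let $\Sigma_\rho=\int xx^\top d\rho$ and $\mathcal H(\rho)=\int\log\rho\,d\rho\in(-\infty,\infty]$. Measures need not be centered. The non-Gaussianity of $\rho$ is
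$$\mathcal K(\rho):=\mathrm{KL}(\rho\,\|\,\mathcal N(0,\Sigma_\rho))=\mathcal H(\rho)+\tfrac12\log\det\Sigma_\rho+\mathrm{const}_k,$$
with $\mathcal K(\rho)=\infty$ if $\mathcal H(\rho)=\infty$. It is invariant under invertible linear maps, and $\mathcal K(\rho)\le\mathrm{KL}(\rho\|\gamma')$ for every centered Gaussian $\gamma'$ with a density. For a path law $P$, we write $P_t$ and $P_{st}$ for its one-time and two-time marginals.

### 3.1. The IGW Schrödinger problem

The distance
$$\mathrm{IGW}(\mu,\nu)^2=\inf_{\pi\in\Pi(\mu,\nu)}\iint(\langle x,x'\rangle-\langle y,y'\rangle)^2\,d\pi\,d\pi$$
is a metric on the set $\mathcal X$ of orbits $[\rho]=\{O_\#\rho:O\in O(d)\}$. Convergence in $\mathcal X$ is $\mathcal W_2$ convergence up to orthogonal maps (Lemma 14). We give $C([0,1];\mathcal X)$ the uniform distance $d_\infty$.

The metric tensor and Fisher information used by Shrivastava et al. (2026) can be written as
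$$g_\rho(v,v)=\iint\big(\langle v(x),x'\rangle+\langle x,v(x')\rangle\big)^2d\rho\,d\rho,\qquad \mathcal I_{\rm IGW}(\rho)=\tfrac12\int\|\Sigma_\rho^{-1/2}\nabla\log\rho\|^2d\rho-\tfrac14\operatorname{tr}\Sigma_\rho^{-2}.$$
We set $\mathcal I_{\rm IGW}=\infty$ when the classical Fisher information is infinite.

A pair $(\rho,v)$ is *admissible* if $\rho$ is $\mathcal W_2$-continuous, $\partial_t\rho+\nabla\cdot(\rho v)=0$, and $\int_0^1\!\int\|v_t\|^2d\rho_t\,dt<\infty$. Define
$$\mathcal A(\rho,v)=\int_0^1\big[g_{\rho_t}(v_t,v_t)+\varepsilon^2\mathcal I_{\rm IGW}(\rho_t)\big]dt,\qquad \mathrm{SB}(\mu,\nu)=\inf_{\rho_0=\mu,\ \rho_1\in[\nu]}\mathcal A(\rho,v).\tag{1}$$
The original definition allows only $\nu$ and one reflection of it as endpoints. This is equivalent, because smooth time-dependent rotations preserve $\mathcal A$ and $O(d)$ has two components. A *bridge* is the curve $([\rho_t])_t$ of a minimizer of (1).

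### 3.2. Balanced path laws and moment curves

For $S\in H^1([0,1];\mathbb S^d_{++})$, consider
$$dY_t=\big(u_t-\tfrac\varepsilon2S_t^{-2}Y_t\big)dt+\sqrt\varepsilon\,S_t^{-1}dW_t,\qquad \mathbb E\int_0^1\|u_t\|^2dt<\infty,\tag{2}$$
with $u$ progressively measurable. Let $R^S$ be the law of the solution with $u=0$ and $Y_0\sim\gamma$. All its one-time marginals equal $\gamma$.

**Definition 1 (Balanced pair)** *A pair $(S,P)$ is balanced if $P$ is the law of a solution of (2), $\mathcal H(P_0)<\infty$, and*
$$\mathbb E[Y_0Y_0^\top]=I,\qquad \mathbb E[u_tY_t^\top]=0\ \text{ for a.e. }t.\tag{3}$$
*It represents the curve $[\rho_t]$, where $\rho_t=\mathrm{Law}(S_t^{1/2}Y_t)$. It joins $\mu$ to $\nu$ if $\rho_0=\mu$ and $\rho_1\in[\nu]$. Its cost is*
$$\mathcal J(S,P)=\mathcal G(S)+4\varepsilon\,\mathrm{KL}(P\|R^S),\qquad \mathcal G(S)=\int_0^1\Big[\|\dot S_t\|^2+\frac{\varepsilon^2}4\operatorname{tr}S_t^{-2}\Big]dt.$$

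By Itô's formula, (3) gives $\mathbb E[Y_tY_t^\top]=I$, so $\Sigma_{\rho_t}=S_t$. Given the first condition in (3), the second is equivalent to the Stratonovich condition $\mathbb E\int_0^t(\circ\,dY_s)Y_s^\top=0$ for all $t$. The Riemann sums of this integral converge in $L^1$. Hence (3) depends only on the two-time moments $\mathbb E[Y_tY_s^\top]$.

**Definition 2 (Moment curve)** *A moment curve is a pair $(S,C)\in H^1([0,1];\mathbb S^d_{++}\times\mathbb R^{d\times d})$ with $C_0=I$ and $\|C_t\|_{\rm op}<1$ for $t>0$. Put*
$$V=\dot C+\tfrac\varepsilon2S^{-2}C,\qquad D=I-C^\top C,\qquad \mathcal M(S,C)=\mathcal G(S)+2\int_0^1\|SVD^{-1/2}\|^2dt.$$
*Given $\Sigma_\mu,\Sigma_\nu\succ0$, let $\Psi(\bar C)$ be the infimum of $\mathcal M$ over moment curves with $S_0=\Sigma_\mu$ and $(S_1,C_1)=(O\Sigma_\nu O^\top,O\bar C)$ for some $O\in O(d)$.*

Thus $\Psi$ is a function of one $d\times d$ matrix, and it depends on $\mu,\nu$ only through their second moments.

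## 4. Solution of the IGW Schrödinger Bridge for Arbitrary Marginals

In this section $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ have finite entropy, which implies $\Sigma_\mu,\Sigma_\nu\succ0$. For $\pi\in\Pi(\mu,\nu)$, set $C_\pi=\Sigma_\nu^{-1/2}\big(\int yx^\top d\pi\big)\Sigma_\mu^{-1/2}$.

**Theorem 3 (General IGW Schrödinger bridge)**

*(i) A bridge exists, its cost is finite, and*
$$\mathrm{SB}(\mu,\nu)+2\varepsilon\big(\mathcal K(\mu)+\mathcal K(\nu)\big)=\min_{(S,P)}\mathcal J(S,P)=\min_{\pi\in\Pi(\mu,\nu)}\big\{\Psi(C_\pi)+4\varepsilon\mathcal K(\pi)\big\}.\tag{4}$$
*The first minimum is over balanced pairs joining $\mu$ to $\nu$. The bridges are exactly the curves represented by its minimizers.*

*(ii) Let $(S,P)$ be any minimizer and $C_t=\mathbb E_P[Y_tY_0^\top]$. There is a matrix curve $q$ such that, with*
$$L=qC^\top+\tfrac\varepsilon2I,\qquad\Gamma=S^{-2}(qq^\top-LL^\top)S^{-2},$$
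*the triple $(S,C,q)$ is smooth on $[0,1]$ and satisfies*
$$\dot C=S^{-2}(q-LC),\qquad \dot q=L^\top S^{-2}q,\qquad \ddot S=\Gamma S+S\Gamma+\tfrac{\varepsilon^2}4S^{-3},\tag{5}$$
$$L^\top-L=\dot SS-S\dot S.\tag{6}$$

*(iii) Let $R^\star$ be the law of the linear diffusion*
$$dY_t=-S_t^{-2}L_tY_t\,dt+\sqrt\varepsilon\,S_t^{-1}dW_t,\qquad Y_0\sim\gamma.$$
*Then $P$ is the classical Schrödinger bridge for $R^\star$. That is, it uniquely minimizes $\mathrm{KL}(\cdot\|R^\star)$ among all path laws with endpoint marginals $P_0,P_1$.*

No balance constraint remains in (iii). Since $R^\star_{01}$ is Gaussian, $P_{01}$ is an ordinary entropic transport plan for a bilinear cost. By (5) and (6), $R^\star$ is determined by $\dot S_0$ and the symmetric part of $q_0$. These are $d(d+1)$ numbers.

**Corollary 4 (Closed moment equation)** *For every minimizer, $S_t=\Sigma_{\rho_t}$ solves*
$$\ddot S=\Gamma S+S\Gamma+\tfrac{\varepsilon^2}4S^{-3},\qquad\dot\Gamma=-2\big(S^{-1}\dot S\,\Gamma+\Gamma\dot SS^{-1}\big).\tag{7}$$
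*The function $t\mapsto\operatorname{tr}\Sigma_{\rho_t}^2$ is a polynomial of degree at most two. For $0<t<1$, $\rho_t$ has a smooth positive density.*

**Remark 5** For centered Gaussian endpoints one can take $P=R^S$, and (4) becomes the minimization of $\mathcal G$. This is the case solved by Shrivastava et al. (2026), and it corresponds to $q=0$. When $d=1$, Corollary 4 shows that their formula $S_t^2=(1-t)^2S_0^2+t^2S_1^2+2kt(1-t)$ holds for all endpoints. Only the constant $k$ changes.

**Proof Outline.** Proposition 6 moves the problem to path space. Lemma 7 bounds the cost in terms of second moments and the endpoint coupling. Lemma 8 solves the moment problem, and Lemma 9 attains the bound by attaching Gaussian bridges to an arbitrary coupling. Appendix B.5 combines these results and varies the coupling to obtain (iii).

**Proposition 6 (Lifting)** *Write $\widetilde{\mathcal A}(\rho,v)=\mathcal A(\rho,v)+2\varepsilon(\mathcal K(\rho_0)+\mathcal K(\rho_1))$.*

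*(a) If $(\rho,v)$ is admissible with $\rho_0=\mu$ and finite action, then $\mathcal H(\rho_1)<\infty$. Moreover, $[\rho_t]$ is represented by a balanced pair that starts at $\mu$ and has $\mathcal J\le\widetilde{\mathcal A}$.*

*(b) If $(S,P)$ is balanced, then $\rho_t=\mathrm{Law}(S_t^{1/2}Y_t)$ has an admissible velocity with $\widetilde{\mathcal A}\le\mathcal J$.*

**Proof** See Appendix B.1. ∎

**Lemma 7 (Two-time lower bound)** *If $(S,P)$ is balanced and $C_t=\mathbb E_P[Y_tY_0^\top]$, then $(S,C)$ is a moment curve and*
$$\mathcal J(S,P)\ge\mathcal M(S,C)+4\varepsilon\mathcal K(P_{01}).$$

**Proof** See Appendix B.2. ∎

**Lemma 8 (Moment problem)** *On $\{\|\bar C\|_{\rm op}<1\}$, the function $\Psi$ is finite, has compact sublevel sets, and is attained. Every minimizing curve is smooth on $[0,1]$ and solves (5) and (6), with $q=S^2VD^{-1}$ for $t>0$.*

**Proof** See Appendix B.3. ∎

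**Lemma 9 (Realization)** *Let $(S,C,q)$ be as in Lemma 8, and let $Q$ be the Gaussian law of*
$$dY_t=S_t^{-2}(q_tY_0-L_tY_t)\,dt+\sqrt\varepsilon\,S_t^{-1}dW_t,\qquad Y_0\sim\gamma.$$
*Let $p\in\mathcal P_2(\mathbb R^{2d})$ have finite entropy and second-moment matrix $\begin{pmatrix}I&C_1^\top\\C_1&I\end{pmatrix}$. Then $P=\frac{dp}{dQ_{01}}(Y_0,Y_1)\,Q$ is the unique law such that $(S,P)$ is balanced, $P_{01}=p$, $\mathbb E_P[Y_tY_0^\top]=C_t$, and equality holds in Lemma 7.*

**Proof** See Appendix B.4. ∎

## 5. Schrödinger's Question for Gram Matrices

Place $N\ge4d+4$ particles in the columns of $\mathbf X\in\mathbb R^{d\times N}$, and let $G=\mathbf X^\top\mathbf X/N$. The squared Frobenius distance between two such matrices is the IGW distortion of the coupling that matches equal labels.

Give the manifold of rank-$d$ positive semidefinite $N\times N$ matrices the Frobenius metric. Let $m$ be the image of Lebesgue measure under $\mathbf X\mapsto G$. We consider the diffusion whose generator $\mathcal L$ satisfies
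$$-\int f\,\mathcal Lh\,dm=\frac\varepsilon N\int\langle\nabla f,\nabla h\rangle\,dm\qquad(f,h\in C_c^\infty).\tag{8}$$
On configurations with the Wasserstein metric $\|d\mathbf X\|^2/N$, the same prescription gives Schrödinger's independent Brownian particles.

To write this diffusion explicitly, set $\mathbf X=S^{1/2}\mathbf Y$ with $\mathbf Y\mathbf Y^\top=NI$, and define the projection $\mathbf Y^\perp=I_N-\mathbf Y^\top\mathbf Y/N$. Let $B$ and $\mathbf W$ be independent standard Brownian motions in the symmetric $d\times d$ matrices and in $\mathbb R^{d\times N}$. Consider
$$dS=\tfrac\varepsilon2\big(1-\tfrac{d+1}N\big)S^{-1}dt+\sqrt{\tfrac{2\varepsilon}N}\,dB,\qquad d\mathbf Y=-\tfrac\varepsilon2\big(1-\tfrac dN\big)S^{-2}\mathbf Y\,dt+\sqrt\varepsilon\,S^{-1}d\mathbf W\,\mathbf Y^\perp.\tag{9}$$

**Proposition 10 (Gram diffusion)** *System (9) has a unique global strong solution with $S\succ0$ and $\mathbf Y\mathbf Y^\top=NI$. The matrix $G=\mathbf Y^\top S\mathbf Y/N$ is a diffusion whose generator satisfies (8).*

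**Proof** See Appendix B.6. ∎

Start from deterministic configurations whose empirical measures converge in $\mathcal W_2$ to $\mu$, where $\mathcal H(\mu)<\infty$. Let $\xi^N_t=[\frac1N\sum_i\delta_{X_t^i}]$. For $\xi\in C([0,1];\mathcal X)$, define
$$\mathcal R(\xi)=\inf\big\{\mathcal A(\rho,v)+2\varepsilon(\mathcal H(\rho_1)-\mathcal H(\mu)):\ \rho_0=\mu,\ [\rho_t]=\xi_t\text{ for all }t\big\},$$
where the pairs are admissible and $\inf\emptyset=\infty$.

**Theorem 11 (Large deviations and conditioning)** *In (i) and (ii), $\operatorname{Lim}_N$ may be either $\liminf_N$ or $\limsup_N$.*

*(i) For every $\xi\in C([0,1];\mathcal X)$,*
$$\lim_{\delta\downarrow0}\operatorname{Lim}_N-\frac{4\varepsilon}N\log\mathbb P\big(d_\infty(\xi^N,\xi)<\delta\big)=\mathcal R(\xi).$$

*(ii) For every $\nu\in\mathcal P_2(\mathbb R^d)$,*
$$\lim_{\delta\downarrow0}\operatorname{Lim}_N-\frac{4\varepsilon}N\log\mathbb P\big(\mathrm{IGW}(\xi_1^N,\nu)<\delta\big)=\mathrm{SB}(\mu,\nu)+2\varepsilon\big(\mathcal H(\nu)-\mathcal H(\mu)\big).$$

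*(iii) Suppose $\mathcal H(\nu)<\infty$. For every open set $\mathcal U\subset C([0,1];\mathcal X)$ that contains all bridges from $\mu$ to $\nu$,*
$$\limsup_{\delta\downarrow0}\limsup_{N}\frac1N\log\mathbb P\big(\xi^N\notin\mathcal U\ \big|\ \mathrm{IGW}(\xi_1^N,\nu)<\delta\big)<0.$$

**Proof Outline.** Proposition 6 gives
$$\mathcal R(\xi)=\inf\mathcal C(S,u),\qquad\mathcal C(S,u)=\int_0^1\big\|\dot S-\tfrac\varepsilon2S^{-1}\big\|^2dt+2\,\mathbb E\int_0^1\|Su\|^2dt.\tag{10}$$
The infimum is over solutions of (2) and (3) that start at $\mu$ and represent $\xi$. The two terms are the Girsanov costs of the two noises in (9). The main difficulty is that a few distant particles could carry part of the second moment, so that (3) would fail in the limit. We exclude this using the $O(N)$ symmetry of (9). The full proof is in Appendix B.7.

**Remark 12 (No fixed reference suffices)** For a fixed path measure $R$, the value $\inf\{\mathrm{KL}(P\|R):P_0=\mu,P_1=\nu\}$ is convex in $\nu$. The rate in (ii) is in general not convex. Take $\mu=\mathcal N(0,\Sigma)$ with $\Sigma$ not a multiple of $I$. By (10) and Theorem 3, the rate is nonnegative and vanishes exactly on the orbit of $\mathcal N(0,(\Sigma^2+\varepsilon I)^{1/2})$, which is not a convex set.

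## 6. Conclusion and Discussion

IGW-SB has a path-space formulation, a static formulation and a particle interpretation, as the classical problem does. Its nonlinearity is confined to finitely many second moments. The large deviation principles above are in weak, or local, form. We have not addressed uniqueness of the bridge, the complexity of the finite-dimensional search, or the limit $\varepsilon\to0$.

## Appendix A. Preliminaries

We use three standard results.

**Girsanov bound** (Léonard, 2012; Lehec, 2013). Let $W$ be a Brownian motion on a filtered space, $Z$ an initial-time random variable, and $\beta$ a progressively measurable process. Relative to the product of a law $\zeta$ and Wiener measure, the law of $(Z,W+\int_0^\cdot\beta\,dt)$ has entropy at most
$$\mathrm{KL}(\mathrm{Law}(Z)\|\zeta)+\tfrac12\mathbb E\int_0^1\|\beta\|^2dt.$$
Every law of finite relative entropy has such a representation with equality. Applying the solution map of (2) gives
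$$4\varepsilon\,\mathrm{KL}(P\|R^S)\le4\varepsilon\,\mathrm{KL}(P_0\|\gamma)+2\,\mathbb E\int_0^1\|Su\|^2dt.\tag{11}$$
That map is invertible, so equality holds for a suitable representation of $P$.

**Superposition** (Trevisan, 2016, Theorem 2.5). Consider a weakly continuous probability solution of a Fokker–Planck equation whose coefficients are integrable against the solution in space and time. It is the marginal flow of a solution of the corresponding martingale problem.

**Chain rule** (Ambrosio et al., 2008, Sections 10.1.2 and 10.4). Suppose $(\eta,w)$ is admissible, $\mathcal H(\eta_0)<\infty$, and $\iint\|\nabla\log\eta\|^2d\eta\,dt<\infty$. Then
$$\mathcal H(\eta_1)-\mathcal H(\eta_0)=\iint\langle\nabla\log\eta,w\rangle\,d\eta\,dt.$$

## Appendix B. Proofs

Throughout, $\Theta=S^{-2}$.

### B.1. Proof of Proposition 6

**The action in a moving frame.** Let $F\in H^1([0,1];GL(d))$ and $S=F^\top F$. Let $(\eta,w)$ be admissible with
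$$\Sigma_{\eta_t}=I,\qquad\int w_t(y)y^\top d\eta_t=0.\tag{12}$$
Then $\rho=F_\#\eta$ and $v(Fy)=\dot Fy+Fw(y)$ form an admissible pair. Polar decomposition gives $[\rho]=[(S^{1/2})_\#\eta]$. For $x=Fy$ and $x'=Fy'$,
$$\langle v(x),x'\rangle+\langle x,v(x')\rangle=y^\top\dot Sy'+w(y)^\top Sy'+y^\top Sw(y').$$
By (12), the three terms are orthogonal in $L^2(\eta\otimes\eta)$. Hence
$$g_\rho(v,v)=\|\dot S\|^2+2\int\|Sw\|^2d\eta.$$

When $\eta$ has finite Fisher information, put $\sigma=\nabla\log\eta+y$. Integration by parts gives $\int\sigma y^\top d\eta=0$. Since $\Sigma_\rho=FF^\top$ and $\nabla\log\rho(Fy)=F^{-\top}(\sigma-y)$,
$$\mathcal I_{\rm IGW}(\rho)=\tfrac12\int\|S^{-1}\sigma\|^2d\eta+\tfrac14\operatorname{tr}S^{-2}.\tag{13}$$
This computation concerns a single time, so $\mathcal I_{\rm IGW}(\rho)\ge\frac14\operatorname{tr}\Sigma_\rho^{-2}$ for every $\rho$.

Suppose that $\mathcal H(\eta_0)<\infty$ and that the Fisher information of $\eta$ is integrable in time. Define
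$$u=w+\tfrac\varepsilon2\Theta\sigma.$$
Then $\int uy^\top d\eta=0$, and the continuity equation for $(\eta,w)$ is the Fokker–Planck equation of (2) with feedback $u$. Also,
$$2\|Su\|^2=2\|Sw\|^2+\tfrac{\varepsilon^2}2\|S^{-1}\sigma\|^2+2\varepsilon\langle w,\sigma\rangle.$$
By (12) and the chain rule, $\iint\langle w,\sigma\rangle\,d\eta\,dt=\mathcal K(\rho_1)-\mathcal K(\rho_0)$. Therefore
$$\mathcal G(S)+4\varepsilon\mathcal K(\rho_0)+2\iint\|Su\|^2d\eta\,dt=\widetilde{\mathcal A}(\rho,v).\tag{14}$$

**Part (a).** Put $\Sigma_t=\Sigma_{\rho_t}$ and $A_t=\int v_tx^\top d\rho_t$. Then $A\in L^2$ and $\dot\Sigma=A+A^\top$. Finite action gives $\Sigma^{-1}\in L^2$. Since $|\frac d{dt}\log\det\Sigma|\le\|\dot\Sigma\|\|\Sigma^{-1}\|$, the matrix $\Sigma_t$ stays positive definite.

Solve $\dot F=A\Sigma^{-1}F$ with $F_0=\Sigma_\mu^{1/2}$. The matrices $FF^\top$ and $\Sigma$ solve the same linear ODE, so they agree. Define $(\eta,w)$ from $(\rho,v)$ by the change of variables above. Then $\Sigma_\eta=I$ and
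$$\int wy^\top d\eta=F^{-1}(AF^{-\top}-\dot F)=0.$$
By (13), the Fisher information of $\eta$ is integrable. The chain rule gives $\mathcal H(\rho_1)<\infty$. Superposition gives a solution of (2) with marginals $\eta_t$ and feedback $u$, and this solution satisfies (3). Now apply (11) and (14).

**Part (b).** Choose a representation with equality in (11). Let $\eta_t=P_t$ and $\bar u_t(y)=\mathbb E[u_t\mid Y_t=y]$. Then $\eta$ solves the Fokker–Planck equation with feedback $\bar u$. By Lemma 13, its Fisher information is integrable. The velocity $w=\bar u-\frac\varepsilon2\Theta\sigma$ is therefore admissible, and it satisfies (12). Apply (14) with $F=S^{1/2}$, and then Jensen's inequality to $\bar u$. ∎

### B.2. Proof of Lemma 7

For $t>0$, the law $P_{0t}\ll R^S_{0t}$ has a density. Its second-moment matrix is thus positive definite, so $\|C_t\|_{\rm op}<1$.

Choose $u$ with equality in (11). Equation (2) gives $V_t=\mathbb E[u_tY_0^\top]$, so $C\in H^1$. The residual $\hat Y_t=Y_0-C_t^\top Y_t$ satisfies
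$$\mathbb E[\hat Y_t\hat Y_t^\top]=D_t,\qquad\mathbb E[u_t\hat Y_t^\top]=V_t.$$
Hence $\hat u=VD^{-1}\hat Y$ is the linear regression of $u$ on $\hat Y$, and
$$\mathbb E\|Su\|^2=\|SVD^{-1/2}\|^2+\mathbb E\|S(u-\hat u)\|^2.\tag{15}$$

Fix $s>0$. On $[s,1]$, compare $(Y_0,Y_t)$ with the centered Gaussian process that starts from $\mathcal N(0,\Sigma_{P_{0s}})$ and solves (2) with the linear feedback $\hat u$. This process is well defined because $VD^{-1}\in L^2(s,1)$. The Girsanov bound and data processing give
$$\mathcal K(P_{01})\le\mathcal K(P_{0s})+\frac1{2\varepsilon}\mathbb E\int_s^1\|S(u-\hat u)\|^2dt.$$
Similarly,
$$\mathcal K(P_{0s})\le\mathrm{KL}(P_{0s}\|R^S_{0s})\le\mathcal K(P_0)+\frac1{2\varepsilon}\mathbb E\int_0^s\|Su\|^2dt.$$
Letting $s\downarrow0$ yields
$$4\varepsilon\mathcal K(P_{01})\le4\varepsilon\mathcal K(P_0)+2\,\mathbb E\int_0^1\|S(u-\hat u)\|^2dt.$$
Add $\mathcal M(S,C)$ to both sides and use (15). ∎

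### B.3. Proof of Lemma 8

**Finiteness.** On $[0,\frac12]$, take $S=\Sigma_\mu$ and $C_t=\exp(-\frac{\varepsilon t}2\Sigma_\mu^{-2})$, so that $V=0$. Then interpolate linearly to $(\Sigma_\nu,\bar C)$. This curve has finite cost.

**Compactness.** Consider moment curves with $S_0=\Sigma_\mu$ and bounded $\mathcal M$. The integrand of $\mathcal G$ dominates both $\|\dot S\|^2$ and $\varepsilon|\frac d{dt}\log\det S|$. Thus $S$ stays in a fixed compact subset of $\mathbb S^d_{++}$. It follows that $f=\|VD^{-1/2}\|$ is bounded in $L^2$, and that $(S,C)$ is bounded in $H^1$.

For a unit vector $e$, put $z=e^\top De=1-\|Ce\|^2$. With a uniform constant $c>0$,
$$\dot z=\varepsilon\|S^{-1}Ce\|^2-2\langle Ce,Ve\rangle\ge c(1-z)-2f\sqrt z\ge\frac c2-\Big(c+\frac{2f^2}c\Big)z.$$
Gronwall's inequality gives $D_t\succeq c'tI$, with a uniform $c'>0$.

Every such sequence therefore has a subsequence that converges, uniformly and weakly in $H^1$, to a moment curve. Along it, $SVD^{-1/2}$ converges weakly in $L^2(s,1)$ for each $s>0$. So $\mathcal M$ is lower semicontinuous along the subsequence. Since $O(d)$ is compact, this proves attainment and compactness of the sublevel sets.

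**Euler–Lagrange equations.** On $(0,1]$, the Lagrangian is smooth in the position and is a strictly convex quadratic polynomial in the velocity. The integrated Euler–Lagrange equation therefore shows that a minimizer is smooth there.

The momenta of $S$ and $C$ are $2\dot S$ and $4q$. The definition $q=S^2VD^{-1}$ is equivalent to the first equation in (5). The term $2\operatorname{tr}(D^{-1}V^\top\Theta^{-1}V)$ has $C$-gradient
$$2\varepsilon\Theta q+4Cq^\top\Theta q=4L^\top\Theta q,$$
which gives the second equation. Put
$$\Xi:=qq^\top-LL^\top=qDq^\top-\tfrac\varepsilon2(L+L^\top)+\tfrac{\varepsilon^2}4I.\tag{16}$$
The variation of the full Lagrangian in $\Theta$ is
$$\operatorname{tr}\Big[\delta\Theta\Big(\tfrac{\varepsilon^2}4I-2qDq^\top+\varepsilon(qC^\top+Cq^\top)\Big)\Big]=-\operatorname{tr}\Big[\delta\Theta\Big(2\Xi+\tfrac{\varepsilon^2}4I\Big)\Big].$$
Since $\delta\Theta=-\Theta(\delta S\,S+S\,\delta S)\Theta$ and $\Gamma=\Theta\Xi\Theta$, the third equation follows.

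Next vary $(S,C)$ to $(O_tSO_t^\top,O_tC)$, where $O_t=\exp(s\chi(t)\omega)$. Here $\omega$ is skew-symmetric and $\chi$ is smooth and vanishes near $0$. The terminal constraint allows any value of $\chi(1)$. The first variation is
$$2\int_0^1\dot\chi\,\operatorname{tr}\big[\omega(S\dot S-\dot SS+L^\top-L)\big]dt.$$
It vanishes for all such $\chi$ and $\omega$, which proves (6).

**Regularity at $t=0$.** Since $D_0=0$, we must show that $q$ has a limit at $0$. Write $\Omega=L^\top-L$. The first two equations in (5) give
$$\dot L=L^\top\Theta L+\Xi\Theta,\qquad\dot\Xi=\Omega\Theta\Xi-\Xi\Theta\Omega.\tag{17}$$
By (6), $\Omega\in L^2(0,1)$, so $\Xi$ is bounded. The matrix $qDq^\top$ is positive semidefinite, and $\operatorname{tr}(\Theta qDq^\top)=\|SVD^{-1/2}\|^2$ is integrable. Then (16) shows that $L+L^\top$ is integrable, and hence so is $L$.

The linear equation $\dot q=L^\top\Theta q$ now has integrable coefficients, so $q$ extends continuously to $0$. System (5) then gives smoothness on $[0,1]$. ∎

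### B.4. Proof of Lemma 9

Under $Q$, the moments $c=\mathbb E[Y_tY_0^\top]$ and $M=\mathbb E[Y_tY_t^\top]$ solve the linear system
$$\dot c=\Theta(q-Lc),\qquad\dot M=\Theta(qc^\top-LM)+(qc^\top-LM)^\top\Theta+\varepsilon\Theta.$$
Its solution is $(C,I)$. The law $Q$ solves (2) with control $\hat u=\Theta q(Y_0-C^\top Y_t)$, which is uncorrelated with $Y_t$. Thus $(S,Q)$ is balanced.

Let $(S,P')$ be any balanced pair with the same curve $C$, and let $u$ be its control. Under $P'$,
$$\log\frac{dQ}{dR^S}=\frac1{\sqrt\varepsilon}\int\langle S\hat u,dW\rangle+\frac1\varepsilon\int\langle S\hat u,Su\rangle\,dt-\frac1{2\varepsilon}\int\|S\hat u\|^2dt.$$
By the regression identity of B.2, the expectation of this expression is $\frac1{2\varepsilon}\int\|SVD^{-1/2}\|^2dt$. Therefore
$$\mathcal J(S,P')=\mathcal M(S,C)+4\varepsilon\,\mathrm{KL}(P'\|Q).$$
If $P'_{01}=p$, the chain rule for relative entropy gives $\mathrm{KL}(P'\|Q)\ge\mathrm{KL}(p\|Q_{01})=\mathcal K(p)$. Equality holds exactly when $P'=P$.

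It remains to check that $(S,P)$ is balanced. Under $Q$, the path is a linear function of $(Y_0,Y_1)$ plus an independent centered Gaussian process. The same decomposition holds under $P$. Since $p$ and $Q_{01}$ have equal second moments, $P$ and $Q$ have equal two-time moments. Also $\mathrm{KL}(P\|Q)<\infty$, so $P$ solves (2) with a square-integrable control. Condition (3) depends only on two-time moments, so it holds for $P$. ∎

### B.5. Proofs of Theorem 3 and Corollary 4

**Parts (i) and (ii).** The set $\Pi(\mu,\nu)$ is $\mathcal W_2$-compact, and $\pi\mapsto C_\pi$ is continuous. The functional $\mathcal K$ is nonnegative, and it is lower semicontinuous where $\|C_\pi\|_{\rm op}<1$. The static objective is finite at $\mu\otimes\nu$. By Lemma 8, it attains its minimum.

Let $(S,P)$ be a balanced pair joining $\mu$ to $\nu$, with $S_1^{1/2}Y_1\sim O_\#\nu$. Then $S_1=O\Sigma_\nu O^\top$. The coupling
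$$\pi=\mathrm{Law}\big(\Sigma_\mu^{1/2}Y_0,\ \Sigma_\nu^{1/2}O^\top Y_1\big)\in\Pi(\mu,\nu)$$
satisfies $C_1=OC_\pi$ and $\mathcal K(\pi)=\mathcal K(P_{01})$. Lemma 7 gives
$$\mathcal J(S,P)\ge\mathcal M(S,C)+4\varepsilon\mathcal K(P_{01})\ge\Psi(C_\pi)+4\varepsilon\mathcal K(\pi).\tag{18}$$
Conversely, for each $\pi$ of finite entropy, Lemmas 8 and 9 construct a balanced pair with equality in (18). This proves the second equality in (4) and the existence of a minimizing pair. Proposition 6 gives the rest of (i).

For any minimizing pair, both inequalities in (18) are equalities. Lemma 8 then gives (ii), and Lemma 9 gives
$$P=\frac{dp}{dQ_{01}}(Y_0,Y_1)\,Q,\qquad p=P_{01}.$$

**Part (iii).** Under $R^\star$, the equation for $q$ implies $d(q^\top Y)=\sqrt\varepsilon\,q^\top S^{-1}dW$. Girsanov's formula therefore gives
$$\log\frac{dQ}{dR^\star}=\frac1\varepsilon\langle q_1Y_0,Y_1\rangle+h(Y_0),\tag{19}$$
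where $h$ is a quadratic form. So $P$, $Q$ and $R^\star$ have the same conditional laws given the endpoints. It suffices to show that $p$ minimizes $\mathrm{KL}(\cdot\|R^\star_{01})$ on $\Pi(P_0,P_1)$.

Take $p'\in\Pi(P_0,P_1)$ of finite entropy. Set $p_s=(1-s)p+sp'$ and $\Delta=\int y_1y_0^\top d(p'-p)$. Choose a smooth $\chi$ that vanishes on $[0,\frac12]$ and has $\chi(1)=1$. For small $s>0$, $(S,C+s\chi\Delta)$ is a moment curve, and the Euler–Lagrange equation gives
$$\mathcal M(S,C+s\chi\Delta)=\mathcal M(S,C)+4s\langle q_1,\Delta\rangle+o(s).$$
By convexity of relative entropy,
$$\mathcal K(p_s)\le\mathrm{KL}(p_s\|Q_{01})\le(1-s)\mathcal K(p)+s\,\mathrm{KL}(p'\|Q_{01}).$$
Optimality in the static problem now yields
$$0\le\tfrac1\varepsilon\langle q_1,\Delta\rangle+\mathrm{KL}(p'\|Q_{01})-\mathrm{KL}(p\|Q_{01})=\mathrm{KL}(p'\|R^\star_{01})-\mathrm{KL}(p\|R^\star_{01}),$$
where the equality uses (19). Uniqueness follows from strict convexity of relative entropy.

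**Corollary 4.** By (6), $\dot\Theta\Theta^{-1}+\Theta\Omega=-2S^{-1}\dot S$. Together with (17) and $\Gamma=\Theta\Xi\Theta$, this gives (7). Next,
$$\tfrac12\tfrac{d^2}{dt^2}\operatorname{tr}S^2=\|\dot S\|^2+2\operatorname{tr}(\Gamma S^2)+\tfrac{\varepsilon^2}4\operatorname{tr}S^{-2},$$
and (7) shows that the right side has derivative zero. Finally, for $0<t<1$, the independent Gaussian term in B.4 is nondegenerate. This gives the smooth positive density. ∎

### B.6. Proof of Proposition 10

Let $\phi(S)=\operatorname{tr}S-\log\det S$. This function is nonnegative and has compact sublevel sets in $\mathbb S^d_{++}$. Its Laplacian is
$$\Delta\phi=\tfrac12\big(\operatorname{tr}S^{-2}+(\operatorname{tr}S^{-1})^2\big)\le\tfrac{d+1}2\operatorname{tr}S^{-2}.$$
For later use, allow an extra drift $a$ in the equation for $S$. For $N\ge4d+4$, the drift of $\phi(S)$ is at most
$$\langle I-S^{-1},a\rangle+\tfrac\varepsilon2\operatorname{tr}S^{-1}-\tfrac\varepsilon4\operatorname{tr}S^{-2}\le c_{d,\varepsilon}(1+\|a\|^2).\tag{20}$$
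Taking $a=0$ shows that $S$ never leaves $\mathbb S^d_{++}$.

Complete the rows of $U=\mathbf Y/\sqrt N$ to a matrix in $O(N)$ with rows $o_1^\top,\dots,o_N^\top$. For $i\le d<j$, let $\mathcal E_{ij}$ be the vector field on $O(N)$ given by left multiplication by $s_ie_j^\top-e_js_i^\top$. Here $s_i=S^{-1}e_i\in\mathbb R^d\subset\mathbb R^N$. Then
$$\mathcal E_{ij}U=s_io_j^\top,\qquad\sum_{i,j}\mathcal E_{ij}^2U=-(N-d)S^{-2}U.$$
So the generator of (9) is
$$\frac\varepsilon N\Big[\Delta_S+\frac{N-d-1}2\langle S^{-1},\nabla_S\rangle+\frac12\sum_{i,j}\mathcal E_{ij}^2\Big].$$
In particular, the equation for $U$ is a smooth SDE on the compact manifold $UU^\top=I$. This proves well-posedness.

The fields $\mathcal E_{ij}$ preserve Haar measure. The generator is therefore symmetric for $(\det S)^{(N-d-1)/2}dS\,dU$. Up to a constant, this is Lebesgue measure in the coordinates $\mathbf X=\sqrt NS^{1/2}U$ (Muirhead, 1982, Section 2.1).

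The generator commutes with $(S,U)\mapsto(OSO^\top,OU)$ for $O\in O(d)$, so it descends to $G=U^\top SU$. Finally, $\mathcal E_{ij}G=o_io_j^\top+o_jo_i^\top$. The matrices $\mathcal E_{ij}G/\sqrt2$, together with the images of an orthonormal basis of $S$-directions, form an orthonormal basis of the tangent space at $G$. This proves (8). ∎

### B.7. Proof of Theorem 11

Formula (10) follows from Proposition 6, inequality (11) with its equality case, and the identity
$$\int_0^1\|\dot S-\tfrac\varepsilon2S^{-1}\|^2dt=\mathcal G(S)-\varepsilon\log\frac{\det S_1}{\det S_0}.$$

Suppose we add drifts $\sqrt{N/(2\varepsilon)}\,a$ and $\beta$ to $B$ and $\mathbf W$ in (9). This adds $a\,dt$ to $dS$ and $\mathbf u\,dt$ to $d\mathbf Y$, where $\mathbf u=\sqrt\varepsilon\,S^{-1}\beta\,\mathbf Y^\perp$. The controlled system satisfies
$$\mathbf Y\mathbf Y^\top=NI,\qquad\mathbf u\mathbf Y^\top=0.\tag{21}$$

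**Step 1: lower bound on probabilities.** Take a solution $(S^*,Y^*,u^*,W^*)$ of (2) and (3) that starts at $\mu$ and represents $\xi$. Put $N$ independent copies in the columns of $\mathbf Y^*,\mathbf u^*,\mathbf W^*$. Relabel the copies, using only their initial values, so that $N^{-1}\|\mathbf Y_0^*-\mathbf Y_0\|^2\to0$ almost surely. This is possible because the two empirical measures have the same $\mathcal W_2$ limit.

With $B$ independent of these copies, set
$$\hat S=S^*+(S_0-S_0^*)+\sqrt{2\varepsilon/N}\,B.$$
Let $\tau$ be the first time that $\|\hat S-S^*\|$ reaches $\frac12\min_t\lambda_{\min}(S_t^*)$. Then $\mathbb P(\tau\le1)\to0$. Drive (9) by $(B,\mathbf W^*)$, with the controls
$$a=\dot S^*-\tfrac\varepsilon2\big(1-\tfrac{d+1}N\big)\hat S^{-1},\qquad\beta=\varepsilon^{-1/2}\hat S\mathbf u^*$$
until $\tau$ and zero controls afterwards. Until $\tau$, we have $S=\hat S$ and $\mathbf u=\mathbf u^*\mathbf Y^\perp$. By the Girsanov bound, the controlled law $\mathbb P'$ satisfies
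$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le\frac N{4\varepsilon}\big(\mathcal C(S^*,u^*)+o(1)\big).$$

Put $e_t=N^{-1/2}\|\mathbf Y_t-\mathbf Y_t^*\|$. Before $\tau$,
$$N^{-1/2}\|\mathbf u-\mathbf u^*\|=N^{-1}\|\mathbf u^*\mathbf Y^\top\|\le N^{-1}\|\mathbf u^*\mathbf Y^{*\top}\|+N^{-1/2}\|\mathbf u^*\|\,e_t.$$
By (3) and the law of large numbers, the first term on the right tends to zero in $L^1$ of time and probability. The martingale part of $\mathbf Y-\mathbf Y^*$, stopped at $\tau$, has expected quadratic variation $o(N)$, because $\hat S\to S^*$ and $I_N-\mathbf Y^\perp$ has rank $d$. Doob's inequality gives
$$e_t\le r_N+\int_0^t\big(c+N^{-1/2}\|\mathbf u_s^*\|\big)e_s\,ds\qquad(t\le\tau\wedge1),$$
where $r_N\to0$ in probability. By Gronwall's inequality, $\sup_te_t\to0$ in probability.

The empirical path law of the copies converges in $\mathcal W_2$, since $\mathbb E\sup_t\|Y_t^*\|^2<\infty$. Thus $\xi^N\to\xi$ in $\mathbb P'$-probability. For any event $E$,
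$$-\log\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2}{\mathbb P'(E)}.$$
With (10), we conclude that for every open $\mathcal O\ni\xi$,
$$\limsup_N-\frac{4\varepsilon}N\log\mathbb P(\xi^N\in\mathcal O)\le\mathcal R(\xi).\tag{22}$$

**Step 2: limits of conditioned systems.** Along a subsequence, let $E_N$ be events with
$$\limsup_N-\frac{4\varepsilon}N\log\mathbb P(E_N)\le r<\infty.$$
The law $\mathbb P(\cdot\mid E_N)$ has relative entropy $-\log\mathbb P(E_N)$. It is therefore a controlled system, driven by new Brownian motions that we again call $B,\mathbf W$. Its cost satisfies
$$\limsup_N\mathbb E\,\mathcal C_N\le r,\qquad\mathcal C_N=\int_0^1\Big(\|a\|^2+\frac2N\|S\mathbf u\|^2\Big)dt.$$
We work under this law.

By (20) and optional stopping, $\sup_t\phi(S_t)$ is tight. The process $\bar S=S-\sqrt{2\varepsilon/N}\,B$ therefore has a tight $H^1$ norm, and $\|S-\bar S\|_\infty\to0$ in probability.

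Let $\mathcal T(S,y,U,w)$ be the solution of
$$y_t=y+U_t-\tfrac\varepsilon2\int_0^tS_s^{-2}y_s\,ds+\sqrt\varepsilon\int_0^tS_s^{-1}dw_s,$$
with the last integral defined by integration by parts. This map is continuous for uniform convergence, provided that $S$ is bounded in $H^1$ and stays in a compact subset of $\mathbb S^d_{++}$. With $U^i=\int_0^\cdot u^i\,dt$, we claim that
$$\frac1N\sum_i\big\|Y^i-\mathcal T(\bar S,Y_0^i,U^i,W^i)\big\|_\infty^2\to0\quad\text{in probability}.\tag{23}$$
To see this, stop when $\phi(S)$ reaches a level $K$ or $\|S-\bar S\|$ reaches $N^{-1/4}$. Insert $\mathbf Y$ in the equation that defines $\mathcal T(\bar S,\cdot)$. The drift error has squared norm $o(N)$, because $\|\mathbf Y\|^2=Nd$. The martingale error has quadratic variation $o(N)$, as in Step 1. Doob's and Gronwall's inequalities, applied to each particle and summed, prove the stopped claim. Then let $K\to\infty$.

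Let $\Lambda_N$ be the empirical law of the paths $(Y^i,U^i,W^i)$. The empirical laws of $Y_0^i$ and of $W^i$ converge, and $\frac1N\sum_i\int\|u^i\|^2dt$ is tight. Together with (23), this shows that $\Lambda_N$ is tight. Pass to a subsequence and use Skorokhod's representation. We may assume that $(S,\bar S,\Lambda_N,\mathcal C_N)$ converges almost surely to $(S^\infty,S^\infty,\Lambda,\mathcal C_\infty)$, and that (23) holds almost surely. Fatou's lemma gives $\mathbb E\,\mathcal C_\infty\le r$.

Almost surely, $W$ is a Brownian motion under $\Lambda$ in the filtration of $(Y,U,W)$. Indeed, fix $s<t$. Let $f$ be a bounded continuous function of the paths up to time $s$, and let $h$ be bounded and continuous with mean zero under $\mathcal N(0,(t-s)I)$. The $N$ summands of $\int f\,h(W_t-W_s)\,d\Lambda_N$ are orthogonal in $L^2$, so this integral tends to zero. A countable family of such tests proves the assertion.

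Consequently, under $\Lambda$, the process $Y$ solves (2) with coefficient $S^\infty$ and control $u=\dot U$, and $(S_0^\infty)^{1/2}Y_0\sim\mu$. Lower semicontinuity gives
$$\mathcal C(S^\infty,u)\le\mathcal C_\infty.\tag{24}$$

**Step 3: passing the constraint to the limit.** Suppose in addition that, for all $t\in[0,1]$ and $\theta>0$,
$$\lim_{K\to\infty}\limsup_N\mathbb P\Big(\frac1N\sum_i\|Y_t^i\|^2\mathbf 1_{\{\|Y_t^i\|>K\}}>\theta\ \Big|\ E_N\Big)=0.\tag{25}$$
Then (21) gives $\mathbb E_\Lambda[Y_tY_t^\top]=I$ almost surely for rational $t$. By continuity, this holds for all $t$.

Whenever $t_N\to t$, the empirical law of $Y^i_{t_N}$ converges weakly to the $\Lambda$-law of $Y_t$, and the second moments agree. The marginals therefore converge in $\mathcal W_2$, uniformly in time. In particular, $\xi^N$ converges to the curve $\xi^\infty$ represented by the limit.

Let $\chi_K$ be the projection onto the ball of radius $K$ in $\mathbb R^d$. The functional $\int_0^t\dot U\,\chi_K(Y)^\top ds$ is continuous on each closed set $\{\|\dot U\|_{L^2}\le b\}$, and it is bounded by $K\|\dot U\|_{L^2}$. The second moments of $\|\dot U\|_{L^2}$ under $\Lambda_N$ are bounded. Hence the integrals of this functional against $\Lambda_N$ converge to its integral against $\Lambda$.

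By Cauchy–Schwarz and the uniform $\mathcal W_2$ convergence, the error caused by $\chi_K$ tends to zero as $K\to\infty$, uniformly in $N$. Thus (21) yields $\mathbb E_\Lambda\int_0^tu_sY_s^\top ds=0$ for all $t$. The limit satisfies (3), and (24) gives
$$\mathcal R(\xi^\infty)\le\mathcal C(S^\infty,u)\le\mathcal C_\infty\ \text{ a.s.},\qquad\mathbb E\,\mathcal C_\infty\le r.\tag{26}$$

**Step 4: no loss of second moments.** Let $\delta_N\to0$ and $A_N=\{\mathrm{IGW}(\xi_1^N,\nu)<\delta_N\}$. We show that (25) holds, along the subsequence of Step 2, whenever
$$E_N\subset A_N,\qquad\mathbb P(E_N\mid A_N)\ge e^{-o(N)}.$$
At $t=0$ and $t=1$, it follows from Lemma 14 and the tightness of $\sup_t\phi(S_t)$.

Let $M_N$ be the empirical second-moment matrix of the vectors $(Y_0^i,Y_1^i)\in\mathbb R^{2d}$. By (11) and (24), the $\Lambda$-law of $(Y_0,Y_1)$ has a density. Fatou's lemma then gives $\liminf_N\lambda_{\min}(M_N)>0$ almost surely.

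Fix $t$, and let $\mathcal V\subset\mathbb R^N$ be the span of the rows of $\mathbf Y_0$ and $\mathbf Y_1$. Decompose
$$\mathbf Y_t=T\begin{pmatrix}\mathbf Y_0\\\mathbf Y_1\end{pmatrix}+\mathbf Z,$$
where the rows of $\mathbf Z$ lie in $\mathcal V^\perp$. Since $TM_NT^\top\preceq I$, the matrices $T$ are tight. The columns of the first term therefore inherit (25) from the endpoints.

For $\mathbf Z$, return to the unconditioned law $\mathbb P$. System (9) is invariant under right multiplication by orthogonal matrices that fix the rows of $\mathbf Y_0$. Hence, given $(S_1,\mathbf Y_1)$, the law of $\mathbf Z$ is invariant under the orthogonal group of $\mathcal V^\perp$. Each row $z$ of $\mathbf Z$ can thus be written as $\|z\|\omega$, with $\|z\|\le\sqrt N$ and $\omega$ uniform on the unit sphere of $\mathcal V^\perp$. This space has dimension $n\ge N-2d\ge N/2$.

Put
$$f_K(z)=\Big(\frac1N\sum_i(|z_i|-K)_+^2\Big)^{1/2}.$$
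Then $f_K(z)\le f_K(\sqrt N\omega)$, and the right side is a 1-Lipschitz function of $\omega$. Since $\mathbb E\,\omega_i^4\le3/n^2$, its mean is at most $4/K$. On this sphere, a 1-Lipschitz function exceeds its mean by $b$ with probability at most $2e^{-cnb^2}$, for a universal $c>0$ (Ledoux, 2001). Therefore
$$\mathbb P\big(f_K(z)>5/K\ \big|\ S_1,\mathbf Y_1\big)\le2e^{-cN/(2K^2)}.$$
The event $A_N$ depends only on $(S_1,\mathbf Y_1)$, so the same bound holds given $A_N$. Conditioning further on $E_N$ multiplies it by at most $e^{o(N)}$. Since $z_i^2\mathbf 1_{\{|z_i|>2K\}}\le4(|z_i|-K)_+^2$, the columns of $\mathbf Z$ satisfy (25). Hence so do those of $\mathbf Y_t$.

**Step 5: conclusion.** In (i) and (ii), the inequality "$\le$" follows from (22). For the reverse inequality, let $r$ be the left side with $\liminf_N$. We may assume that $r<\infty$.

For (i), a diagonal choice gives a subsequence and $\delta_N\to0$ such that Step 2 applies to $E_N=\{d_\infty(\xi^N,\xi)<\delta_N\}$. Condition (25) holds by Lemma 14 and the tightness of $\sup_t\phi(S_t)$. We have $\xi^\infty=\xi$, so (26) gives $\mathcal R(\xi)\le r$.

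For (ii), let $r^*=\inf\{\mathcal R(\xi):\xi_1=[\nu]\}$, which is the right side of the claim. Choose $E_N=A_N$ in the same way. Steps 2–4 give $\xi_1^\infty=[\nu]$ and hence $r^*\le r$.

Suppose (iii) fails. Using (22), choose a subsequence and $\delta_N\to0$ such that $E_N=A_N\cap\{\xi^N\notin\mathcal U\}$ satisfies
$$\mathbb P(E_N\mid A_N)\ge e^{-o(N)},\qquad\limsup_N-\frac{4\varepsilon}N\log\mathbb P(E_N)\le r^*.$$
Here $r^*<\infty$ by Theorem 3. Steps 2–4 give a limit $\xi^\infty\notin\mathcal U$ that ends at $[\nu]$. By (26), $r^*\le\mathcal C(S^\infty,u)\le\mathcal C_\infty$ and $\mathbb E\,\mathcal C_\infty\le r^*$. So $\mathcal C(S^\infty,u)=r^*$ almost surely. Proposition 6(b) then shows that $\xi^\infty$ is a bridge, which contradicts $\xi^\infty\notin\mathcal U$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 13 (Integrable Fisher information)** *If $Y$ solves (2) and $\eta_0=\mathrm{Law}(Y_0)\in\mathcal P_2$ has finite entropy, then its marginals satisfy $\int_0^1\!\int\|\nabla\log\eta_t\|^2d\eta_t\,dt<\infty$.*

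**Proof** Let $b_t(y)$ be the conditional mean of the total drift given $Y_t=y$. It lies in $L^2(\eta_t\,dt)$. For $0<\delta\le1$, let $\eta^\delta=\eta*\mathcal N(0,\delta I)$. This curve solves the Fokker–Planck equation with the same diffusion matrix and a drift $b^\delta$. By Jensen's inequality, $\|b^\delta\|_{L^2(\eta^\delta)}\le\|b\|_{L^2(\eta)}$.

The Fisher information of $\eta_t^\delta$ is at most $d/\delta$, so the chain rule applies:
$$\frac\varepsilon2\iint\|S^{-1}\nabla\log\eta^\delta\|^2d\eta^\delta dt=\mathcal H(\eta_0^\delta)-\mathcal H(\eta_1^\delta)+\iint\langle b^\delta,\nabla\log\eta^\delta\rangle\,d\eta^\delta dt.$$
Here $\mathcal H(\eta_0^\delta)\le\mathcal H(\eta_0)$, and the second moment bounds $\mathcal H(\eta_1^\delta)$ from below. Young's inequality bounds the integrated Fisher information uniformly in $\delta$. Lower semicontinuity and Fatou's lemma finish the proof. ∎

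**Lemma 14 (IGW topology)** *Let $\overline{\mathcal W}=\min_{O\in O(d)}\mathcal W_2(\rho,O_\#\rho')$. Then*
$$(2d)^{-1/2}\,\overline{\mathcal W}^{\,2}\le\mathrm{IGW}(\rho,\rho')\le\big(\sqrt{\operatorname{tr}\Sigma_\rho}+\sqrt{\operatorname{tr}\Sigma_{\rho'}}\big)\,\overline{\mathcal W}.$$

**Proof** This is a variant of Zhang et al. (2025, Lemma 3.2). Regard coupled random vectors $X,X'$ as operators $\mathbb R^d\to L^2$, and put $G=XX^*$ and $G'=X'X'^*$. The distortion of the coupling is $\|G-G'\|_{\rm HS}^2$. The upper bound follows from $G-G'=(X-X')X^*+X'(X-X')^*$.

For the lower bound, polar decomposition and the inequality of Powers and Størmer (1970) give
$$\min_O\|X-X'O\|_{\rm HS}^2=\operatorname{tr}G+\operatorname{tr}G'-2\|G^{1/2}G'^{1/2}\|_1\le\|G^{1/2}-G'^{1/2}\|_{\rm HS}^2\le\|G-G'\|_1,$$
where $\|\cdot\|_1$ is the trace norm. Since $G-G'$ has rank at most $2d$, its trace norm is at most $\sqrt{2d}\,\|G-G'\|_{\rm HS}$. ∎
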